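\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\invc}{c^{\mathrm{inv}}}
\newcommand{\ts}{\tau_\sigma}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Limits of Truthful Market Design under Uncertain Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A competitive market of robust producers can be more expensive than a robust central planner by a factor $1/\tau$, where $\tau$ is a parameter of the uncertainty set. We ask how much of this loss any market design can avoid when costs are private. We consider a divisible good, period-dependent cost coefficients, shocks that persist over a horizon of arbitrary length, and dominant-strategy mechanisms, which may randomize and need not balance their budget.

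Suppose that production is fixed in advance. For fixed demand and payments that do not depend on the shocks, the best achievable ratio lies between $1/\tau-1$ and $1/\tau$, so the competitive allocation is almost optimal among all designs. If payments may depend on an index $\sigma$ of the shocks, the best ratio is $1/\ts$, up to an error of $2/\sqrt{\ts}$, for an explicit parameter $\ts$. For elastic demand, the full robust welfare can be guaranteed if $\ts=1$, and otherwise in general no positive fraction of it. We also bound the gain from letting production react to the index.

Finally, let there be no index and let nominal and investment costs be known to vanish. We prove that clearing every period separately is then optimal, for every uncertainty set. The best ratio still exceeds $1/(2\tau)$, and for integer uncertainty budgets we determine it up to an additive $1/2$. Truthful fractional scheduling is the special case of the simplex.
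\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Markets are used in place of central planning largely because the planner does not know the costs of the firms. In a convex deterministic market with price takers, nothing is lost by this delegation. The situation changes when costs are uncertain and firms optimize robustly. Each firm then prepares for its own worst case, although these worst cases may be unable to occur together.

Biefel, Liers, Rolfes, Schewe and Z\"ottl \cite{BLRSZ} quantified this effect for peak load pricing. For fixed demand, the price of anarchy is $1/\tau$, where $\tau=\tau(\U)$ is the largest level that all coordinates of the uncertainty set $\U$ can reach simultaneously. For elastic demand it is unbounded. As a remedy in the two-stage market, they construct subsidies that support the planner's solution. These subsidies are computed from the cost data of all firms, and they come with prices that depend on the entire realization of the uncertainty. This leaves the main design question open. Is the loss a defect of one market format, or does it remain under every set of rules that has to obtain the cost data from the firms?

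In this article we answer this question for dominant-strategy mechanisms. Producer $i$ has a private investment cost and unit cost $c_{i,t}+a_{i,t}u_i$ in period $t$, with private coefficients $c_{i,t},a_{i,t}$ and a shock $u\in\U$. Thus coefficients vary over time and shocks persist. In Sections~4 and~5 of \cite{BLRSZ} it is the other way round. The bound $1/\tau$ holds in both variants, and for one period they coincide. The designer may tie payments to an \emph{index} $\sigma(u)$, which is an arbitrary given function of the shock, such as a published fuel price.

Our main result concerns single-stage mechanisms, in which production is fixed before the index is known. For every $\U$ and $\sigma$ we define a parameter $\ts\in[\tau,1]$. We show that the best cost ratio $\rho_R$ that can be guaranteed for fixed demand and all horizons satisfies
\[
 \frac1\ts-2\sqrt{\frac1\ts-1}\;\le\;\rho_R\;\le\;\frac1\ts .
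\]
Without an index we have $\ts=\tau$, and the lower bound improves to $1/\tau-1$. No truthful auction, capacity payment or subsidy scheme of this kind therefore improves on the price of anarchy by more than an additive one. Already for one period, the ratio without an index is at least $1/(8\tau)$. For elastic demand the same parameter gives a dichotomy. If $\ts=1$, the robust optimum can be implemented. Otherwise there are affine demand functions for which no positive fraction of it can be guaranteed.

We then examine two ways around these bounds. The first is to let production react to the index. This is worthless to the robust planner \cite[Theorem~3.3]{BLRSZ}, but it can help the designer considerably. The second is to audit all costs except the exposures $a_{i,t}$. Without an index, this gains at most a factor of two. The reason is a structural result: if the audited costs are zero, no truthful mechanism beats the best rule that clears each period separately. Table~\ref{tab} collects the results.

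We next describe the closest earlier work. Risk-averse capacity equilibria and the role of risk trading are studied in \cite{ES,RS}. These models do not address the elicitation of costs. Our upper bounds combine Groves payments \cite{Groves} with full insurance of maxmin agents, an idea due to Bose, Ozdenoren and Pape \cite{BOP}; see also \cite{Wolitzky}, and \cite{RiS} for ex post signals in Bayesian contracting. That a designer can profit from ambiguity in the mechanism itself is known from \cite{BR,DKM}. To our knowledge, the parameter $\ts$ and the matching lower bounds are new.

If $\U$ is the simplex, the audited problem without an index is the fractional version of the scheduling problem of Nisan and Ronen \cite{NR}. Their conjecture for indivisible tasks was proved by Christodoulou, Koutsoupias and Kov\'acs \cite{CKK23}, from whom we take the idea of padding an instance with tasks that some agent performs for free. For fractional scheduling on $N$ machines, the ratio $(N+1)/2$ is achieved in \cite{CKK10} and shown there to be optimal among task-independent rules. Its optimality among all truthful mechanisms was proved recently in \cite{ACKKS,WXZ}; see also \cite{Li}. We claim no novelty for this value. Our reduction to separate periods covers every monotone norm of the loads in place of the makespan.

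\begin{table}[ht]
\caption{Best ratios of truthful single-stage mechanisms over all horizons. Two-stage mechanisms are treated in Theorems~\ref{thm:two} and~\ref{thm:twoel}.}\label{tab}
\small
\begin{tabular}{|l|l|l|}
\hline
 & No index & Index $\sigma$\\ \hline
Fixed demand & in $[1/\tau-1,\,1/\tau]$ & in $[1/\ts-2/\sqrt{\ts},\,1/\ts]$\\
 & Theorem~\ref{thm:main} & Theorem~\ref{thm:main}\\ \hline
Elastic demand & $1$ if $\tau=1$, else $\infty$ & $1$ if $\ts=1$, else $\infty$\\
 & Theorem~\ref{thm:elastic} & Theorem~\ref{thm:elastic}\\ \hline
Fixed demand, only & in $(1/(2\tau),\,1/\tau]$ & $1/\ts$ up to a factor $O(\log N)$\\
exposures private & Corollary~\ref{cor:spot} & Theorem~\ref{thm:auditindex}\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:aux} provides two auxiliary results on incentives. Sections~\ref{sec:fixed} and~\ref{sec:elastic} treat fixed and elastic demand, each in one and in two stages. Section~\ref{sec:audit} studies audited costs, and Section~\ref{sec:conclusion} concludes.

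\section{Peak Load Pricing with Private Costs}\label{sec:model}

There are producers $i\in[N]=\{1,\dots,N\}$, $N\ge2$, and periods $t\in[T]$. The uncertainty set $\U\subseteq[0,1]^N$ is public, convex and compact, and it is scaled so that $\max_{u\in\U}u_i=1$ for every $i$. A \emph{plan} $(x,y)$ consists of capacities $y_i$ and outputs $0\le x_{i,t}\le y_i$. Producer $i$ has a private type $\theta_i=(\invc_i,c_i,a_i)\in\R_{\ge0}^{1+2T}$. If its shock equals $w$, its cost is
\[
 K_i(\theta_i;x,y,w)=\invc_iy_i+\sum_{t}(c_{i,t}+a_{i,t}w)\,x_{i,t}.
\]
We call $L_i=\sum_ta_{i,t}x_{i,t}$ its \emph{load}.

Under \emph{fixed demand}, a plan must satisfy $\bar x_t:=\sum_ix_{i,t}=d_t$, and we put $G(x)=0$. Under \emph{elastic demand}, we put $G(x)=\sum_t\int_0^{\bar x_t}p_t(q)\,dq$, where each $p_t$ is continuous, strictly decreasing and eventually negative. Demand is public. In both cases the robust central planner solves
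\[
 C_R(\theta)=\min_{x,y}\max_{u\in\U}F(\theta;x,y,u),\qquad
 F(\theta;x,y,u)=\sum_iK_i(\theta_i;x,y,u_i)-G(x).
\]
For elastic demand, $W_R(\theta)=-C_R(\theta)\ge0$ is the optimal robust welfare.

An \emph{index} is a surjective map $\sigma\colon\U\to\Sc$. A constant map means that there is no index. Given the value $s$, the worst shock for producer $i$ is
\[
 m_i(s)=\sup\{u_i\colon u\in\U,\ \sigma(u)=s\}.
\]
An \emph{outcome} $o$ consists of plans $(x(s),y)$ and payments $P_i(s)$, bounded in $s\in\Sc$. A robust producer values it at its worst-case profit
\[
 \Pi_i(\theta_i,o)=\inf_{s\in\Sc}\bigl[P_i(s)-K_i(\theta_i;x(s),y,m_i(s))\bigr].
\]
A \emph{mechanism} maps reported types to a possibly random outcome. Expectations over this randomness are taken after the worst case and are assumed to be finite. The mechanism is \emph{single-stage} if $x(s)$ never depends on $s$, and \emph{two-stage} in general. It is \emph{truthful} if a true report maximizes $\E\,\Pi_i$ for every producer, whatever the others report. By the revelation principle, this covers all market rules with dominant strategies.

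For fixed demand, a mechanism has \emph{ratio} $\alpha$ if, under true reports,
\[
 \E\sup_{u\in\U}F\bigl(\theta;x(\sigma(u)),y,u\bigr)\le\alpha\,C_R(\theta)\qquad\text{for all }\theta .
\]
We let $\rho_R(\U,\sigma)$ be the infimum of all $\alpha$ such that every horizon and demand vector admit a truthful single-stage mechanism with ratio $\alpha$. Our lower bounds use neither budget balance nor voluntary participation.

\subsection*{Notation}
We write $e$ for the all-ones vector, $e_i$ for the unit vectors, and $\vee$ and $\circ$ for the entrywise maximum and product. Let $\D$ be the set of nonnegative vectors that are dominated by a point of $\U$. For $z,v\ge0$ put
\[
 \norm z=\max_{u\in\U}u^\top z,\qquad \gamma(v)=\min\{\lambda\ge0\colon v\in\lambda\D\}.
\]
Both functions are monotone and sublinear, and $z_i\le\norm z\le e^\top z$. Separation gives
\begin{equation}\label{eq:dual}
 \gamma(v)=\max\{v^\top z\colon z\ge0,\ \norm z\le1\}.
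\end{equation}
The parameter of \cite{BLRSZ} is $\tau=\max_{u\in\U}\min_iu_i=1/\gamma(e)\ge1/N$. For an index we define
\begin{equation}\label{eq:ts}
 \beta_i=\inf_{s\in\Sc}m_i(s),\qquad \frac1\ts=\max_{u\in\U}\gamma(u\vee\beta).
\end{equation}
Thus $\beta_i$ is the best bound on $u_i$ that the index can ever certify. From $u\vee\beta\le e$ and $u\vee\beta\le u+\beta$ we obtain
\begin{equation}\label{eq:tsbounds}
 1\le 1/\ts\le\min\{1/\tau,\ 1+\gamma(\beta)\}.
\end{equation}

\begin{example}
Without an index, $\beta=e$ and $\ts=\tau$. If $\sigma(u)=u$, then $\beta\le u$ for all $u\in\U$, so $\ts=1$. If $0\in\U$, the single aggregate $\sigma(u)=e^\top u$ also gives $\ts=1$. Finally, consider the budgeted set \cite{BS}
\[
 \U_\Gamma=\{u\in[0,1]^N\colon e^\top u\le\Gamma\},\qquad\Gamma\in[N-1],
\]
and let $\sigma$ report only whether some shock exceeds $\delta\in[0,1)$. Then $\beta=\delta e$, and $1/\ts=1+\delta(N/\Gamma-1)$, whereas $1/\tau=N/\Gamma$.
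\end{example}

\section{Incentives of Robust Producers}\label{sec:aux}

Our results on the different markets rest on one necessary and one sufficient condition for truthfulness. Let $V_i(\theta)$ be the expected worst-case profit of producer $i$ under true reports.

\begin{lemma}\label{lem:exchange}
Let $\theta,\theta'$ differ only in the type of producer $i$, and let $o,o'$ be the corresponding outcomes of a truthful mechanism. For an outcome with plans $(x(s),y)$ put
\[
 \Delta(o,s)=K_i(\theta_i';x(s),y,m_i(s))-K_i(\theta_i;x(s),y,m_i(s)).
\]
Then
\begin{equation}\label{eq:exchange}
 \E\inf_s\Delta(o',s)\le V_i(\theta)-V_i(\theta')\le\E\sup_s\Delta(o,s).
\end{equation}
In particular, suppose that the only difference is that $(c_{i,t},a_{i,t})$ equals $(c,0)$ in $\theta$ and $(0,A)$ in $\theta'$, where $\beta_iA\ge c$. Then
\begin{equation}\label{eq:swap}
 (\beta_iA-c)\,\E\inf_sx'_{i,t}(s)\le(A-c)\,\E\sup_sx_{i,t}(s).
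\end{equation}
\end{lemma}

\begin{proof}
For every outcome, $\Pi_i(\theta_i,o)-\Pi_i(\theta_i',o)$ lies between $\inf_s\Delta(o,s)$ and $\sup_s\Delta(o,s)$. Truthfulness gives $V_i(\theta)\ge\E\,\Pi_i(\theta_i,o')$ and $V_i(\theta')\ge\E\,\Pi_i(\theta_i',o)$, and \eqref{eq:exchange} follows. In the special case, $\Delta(o,s)=(Am_i(s)-c)x_{i,t}(s)$ with $\beta_i\le m_i(s)\le1$.
\end{proof}

The planner's objective is not the sum of the producers' objectives, so Groves payments alone do not implement it. They do once reported costs are reimbursed according to the index, provided that the planner uses only scenarios above $\beta$.

\begin{lemma}\label{lem:groves}
Let $\U'\subseteq\prod_i[\beta_i,1]$ be nonempty and compact. For fixed or elastic demand, there is a deterministic truthful single-stage mechanism whose plan attains
\[
 \Phi(\theta)=\min_{x,y}\max_{u\in\U'}F(\theta;x,y,u).
\]
A producer who reports truthfully makes no loss in any scenario.
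\end{lemma}

\begin{proof}
Let $H_i(\theta_{-i})\ge\Phi(\theta)$ be the optimal value with producer $i$ excluded. For reports $\theta$, choose an optimal plan $(x,y)$ and pay
\[
 P_i(s)=K_i(\theta_i;x,y,m_i(s))+H_i(\theta_{-i})-\Phi(\theta).
\]
A true report yields the worst-case profit $H_i-\Phi(\theta)\ge0$.

Let a false report of $i$ lead to the profile $\theta'$ and the plan $(x',y')$. The function $h(w)=K_i(\theta_i';x',y',w)-K_i(\theta_i;x',y',w)$ is affine. Since $\inf_sm_i(s)=\beta_i$ and $\sup_sm_i(s)=1$, the worst-case profit is
\[
 H_i-\Phi(\theta')+\min_{w\in[\beta_i,1]}h(w).
\]
Let $u\in\U'$ maximize $F(\theta;x',y',u)$. Then
\[
 \Phi(\theta)\le F(\theta;x',y',u)=F(\theta';x',y',u)-h(u_i)\le\Phi(\theta')-\min_{w\in[\beta_i,1]}h(w).
\]
Hence the false report yields at most $H_i-\Phi(\theta)$.
\end{proof}

\section{Market Design with Fixed Demand}\label{sec:fixed}

\subsection{Single Stage}

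We now show that $\ts$ determines the performance of the best mechanism, up to a lower-order term.

\begin{theorem}\label{thm:main}
For every uncertainty set and every index,
\[
 \frac1\ts-2\sqrt{\frac1\ts-1}\le\rho_R(\U,\sigma)\le\frac1\ts .
\]
If $\beta=e$, in particular if there is no index, then $1/\tau-1\le\rho_R(\U,\sigma)\le1/\tau$.
\end{theorem}

In the hard instances, each period has one risky producer, and all others offer a safe unit at cost one. The planner employs the risky producers, because their shocks cannot all be large. A truthful mechanism can favor a risky producer only to the extent that it would favor the same producer with a safe offer. In that event, however, all offers in the period are safe, and they cannot all be favored. We state the argument so that it also covers two stages.

\begin{lemma}\label{lem:lower}
Let $g=\gamma(\beta)>0$ and $b=\min_i\beta_i$. Suppose that, for unit demands and zero investment costs, every horizon admits a truthful mechanism with ratio $\alpha$. Put $S=1$ if these mechanisms are single-stage, and otherwise let $S=|\Sc|$ be finite. Then, for every $\varepsilon>0$,
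\begin{equation}\label{eq:lower}
 \alpha\ge\frac{g}{S(1+\varepsilon)}-\frac{1+\varepsilon-b}{\varepsilon(1+\varepsilon)} .
\end{equation}
If $g>S$, then $\alpha\ge(\sqrt{g/S}-1)^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual} there is $z\ge0$ with $\norm z\le1$ and $\beta^\top z=g$. Put $\pi_k=\beta_kz_k/g$. Below, $k$ ranges over the producers with $\pi_k>0$, and $A_k=(1+\varepsilon)/\beta_k$.

Give each period a label $\ell_t$, which is either such a producer or $0$. The associated instance has
\[
 (c_{i,t},a_{i,t})=\begin{cases}(0,A_i)&\text{if }\ell_t=i,\\(1,0)&\text{otherwise.}\end{cases}
\]
Draw the labels independently from $\pi$. The label $0$ is never drawn and serves only for comparison.

The planner may assign period $t$ to producer $\ell_t$. The expected load of $k$ is then $T\pi_kA_k=T(1+\varepsilon)z_k/g$. By the law of large numbers,
\begin{equation}\label{eq:opt}
 \limsup_{T\to\infty}\frac{\E\,C_R}{T}\le\frac{1+\varepsilon}{g}.
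\end{equation}

Now fix a period $t$ and all other labels. Let $x^k$ and $x^0$ be the outputs of the mechanism for $\ell_t=k$ and $\ell_t=0$. These two instances differ only in the type of $k$, so \eqref{eq:swap} gives
\[
 \varepsilon\,\E\min_sx^k_{k,t}(s)\le(A_k-1)\,\E\max_sx^0_{k,t}(s).
\]
We have $\pi_k(A_k-1)=z_k(1+\varepsilon-\beta_k)/g\le(1+\varepsilon-b)/g$. Market clearing gives $\sum_k\max_sx^0_{k,t}(s)\le S$. Therefore
\begin{equation}\label{eq:share}
 \sum_k\pi_k\,\E\min_sx^k_{k,t}(s)\le\frac{S(1+\varepsilon-b)}{\varepsilon g}.
\end{equation}

Every unit in period $t$ that is not supplied by $\ell_t$ costs one. The worst-case cost of an outcome is thus at least
\[
 \max_s\sum_t\bigl(1-x_{\ell_t,t}(s)\bigr)\ge\frac1S\sum_t\Bigl(1-\min_sx_{\ell_t,t}(s)\Bigr).
\]
By \eqref{eq:share}, its expectation is at least $T\bigl(1/S-(1+\varepsilon-b)/(\varepsilon g)\bigr)$. Comparison with \eqref{eq:opt} proves \eqref{eq:lower}. For the last claim, use $b\ge0$ and take $\varepsilon=1/(\sqrt{g/S}-1)$.
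\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:groves} to $\U'=\{u\vee\beta\colon u\in\U\}$. By \eqref{eq:dual} and \eqref{eq:ts}, every load vector satisfies
\begin{equation}\label{eq:sandwich}
 \norm L\le\max_{u\in\U'}u^\top L\le\norm L/\ts .
\end{equation}
The remaining costs are nonnegative and do not depend on $u$. Hence the chosen plan has worst-case cost at most $\Phi(\theta)\le C_R(\theta)/\ts$.

For the lower bound put $h=1/\ts-1$. The claim reads $\rho_R\ge(\sqrt h-1)^2$, which is trivial for $h\le1$. Otherwise $\gamma(\beta)\ge h>1$ by \eqref{eq:tsbounds}, and Lemma~\ref{lem:lower} applies with $S=1$. If $\beta=e$, then $b=1$ and $g=1/\tau$, so \eqref{eq:lower} becomes $\alpha\ge(1/\tau-1)/(1+\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Without an index, $\U'=\{e\}$. The mechanism then minimizes the sum of the individual worst-case costs, so its plan is the competitive equilibrium allocation of \cite{BLRSZ}. Only the payments differ.
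\end{remark}

The sharp bound uses many periods. Its order of magnitude appears already in one period, and thus within the time-invariant model of \cite{BLRSZ}.

\begin{theorem}\label{thm:one}
For $T=1$, $d_1=1$ and no index, every truthful mechanism has ratio at least $1/(8\tau)$.
\end{theorem}

\begin{proof}
Let investment costs be zero, and let $R\subseteq[N]$ be uniformly random. Producers in $R$ have $(c,a)=(0,1+\varepsilon)$, and the others have $(1,0)$. By \eqref{eq:swap}, joining $R$ does not increase the expected output of a producer. Hence the producers outside $R$ supply at least $1/2$ in expectation, and the expected cost is at least $1/2$.

Choose $z\ge0$ with $\norm z\le1$ and $e^\top z=1/\tau$, and put $Z=\sum_{i\in R}z_i$. The planner can use a single producer, or split the demand over $R$ in proportion to $z$. Thus $C_R\le(1+\varepsilon)/\max\{1,Z\}\le2(1+\varepsilon)/(1+Z)$. Since $z_k\le1$,
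\[
 \frac1{2\tau}\,\E\frac1{1+Z}\le\sum_{k\colon z_k>0}\frac{z_k}2\,\E\Bigl[\frac1Z\Bigm|k\in R\Bigr]=\Pr[Z>0]\le1 .
\]
So $\E\,C_R\le4(1+\varepsilon)\tau$, and the claim follows as $\varepsilon\to0$.
\end{proof}

\subsection{Two-Stage}

Next, production may depend on the index. This does not improve the benchmark. Indeed, for fixed $y$ the minimax theorem gives $\max_u\min_xF=\min_x\max_uF$; compare \cite[Theorems~3.3 and~3.4]{BLRSZ}. For fixed and for elastic demand, every policy therefore satisfies
\begin{equation}\label{eq:minimax}
 \sup_{u\in\U}F(\theta;x(u),y,u)\ge C_R(\theta).
\end{equation}
The designer can nevertheless gain. A robust producer is deterred from lying if the lie is unprofitable at a single value of the index, and different producers can be deterred at different values.

\begin{theorem}\label{thm:two}
Let the index take $S<\infty$ values, and let investment costs be known to vanish.
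\begin{enumerate}
\item[(a)] For every horizon and demand vector there is a truthful two-stage mechanism with ratio $1+\bigl(\sqrt{1/(\tau S)}+\sqrt{\ln S}\bigr)^2$. If $S\ge N$, there is a deterministic one with ratio $2$.
\item[(b)] If $\gamma(\beta)>S$, truthful two-stage mechanisms cannot achieve a ratio below $\bigl(\sqrt{\gamma(\beta)/S}-1\bigr)^2$ for all horizons.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is contained in Lemma~\ref{lem:lower}. For (a), set $y_i=\max_td_t$. Assign a value $s_i\in\Sc$ to each producer, independently of the reports, and let $Q_s=\{i\colon s_i=s\}$. Let $x(s)$ minimize
\[
 F_s(\theta;x)=\sum_{i,t}c_{i,t}x_{i,t}+\sum_{i\in Q_s}m_i(s)L_i+\Bigl\lVert\sum_{i\notin Q_s}L_ie_i\Bigr\rVert ,
\]
an objective modeled on the hybrid mechanism of \cite{CKK21}. Let $\Phi_s(\theta)$ be the minimum, and let $H_i$ be the minimum of $F_{s_i}$ with $i$ excluded. Pay
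\[
 P_i(s)=K_i(\theta_i;x(s),y,m_i(s))+H_i-\Phi_{s_i}(\theta).
\]
A true report yields $H_i-\Phi_{s_i}(\theta)$. If a false report leads to $x'(\cdot)$, then the term $s=s_i$ in $\Pi_i$ equals $H_i-F_{s_i}(\theta;x'(s_i))$, which is no larger. So the mechanism is truthful for every assignment.

Let $L^*$ be the load vector of a robust optimal plan. If $\sigma(u)=s$, the total cost is at most $\Phi_s(\theta)\le C_R+\sum_{i\in Q_s}L_i^*$. Moreover, $L_i^*\le C_R$ and $e^\top L^*\le C_R/\tau$. For $S\ge N$, distinct values $s_i$ give ratio $2$.

In general, draw the $s_i$ independently and uniformly. We may assume $C_R>0$. Put $Z_s=\sum_{i\in Q_s}L^*_i/C_R$ and $\mu=1/(\tau S)$. Since $(1+\varepsilon)^r\le1+\varepsilon r$ on $[0,1]$, we have $\E(1+\varepsilon)^{Z_s}\le\exp(\varepsilon\mu)$. Jensen's inequality gives
\[
 \E\max_sZ_s\le\frac{\varepsilon\mu+\ln S}{\ln(1+\varepsilon)}\le(1+\varepsilon)\Bigl(\mu+\frac{\ln S}\varepsilon\Bigr).
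\]
The infimum of the right-hand side over $\varepsilon>0$ is $(\sqrt\mu+\sqrt{\ln S})^2$.
\end{proof}

\begin{remark}
Suppose that $\beta=e$, so that no value of the index lowers any producer's worst case. Such indices exist for every $S$ on $\U_\Gamma$ with $\Gamma\ge2$. In one stage, the best ratio is at least $1/\tau-1$. In two stages and without investment costs, it is $(1+o(1))/(\tau S)$ for $S\ge2$ as $\tau S\ln S\to0$.
\end{remark}

\section{Market Design with Elastic Demand}\label{sec:elastic}

A mechanism \emph{guarantees the fraction} $\eta$ if its expected worst-case welfare is at least $\eta W_R(\theta)$ for all $\theta$. The competitive market in general guarantees no positive fraction \cite[Theorem~5.1]{BLRSZ}.

\subsection{Single Stage}

Over all demand functions, an index either removes this loss entirely or does not improve the guarantee at all.

\begin{theorem}\label{thm:elastic}
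If $\ts=1$, then for all demand functions a truthful single-stage mechanism attains $W_R(\theta)$ for every $\theta$. If $\ts<1$, then there are affine demand functions on $T=N$ periods for which no truthful single-stage mechanism guarantees a positive fraction.
\end{theorem}

\begin{proof}
If $\ts=1$, then \eqref{eq:sandwich} holds with equality, and Lemma~\ref{lem:groves} gives the first claim.

Let $\ts<1$, and choose $u\in\U$ with $u\vee\beta\notin\D$. Let $u^*\ge u$ be a maximal point of $\U$ in the entrywise order. Then $u^*_k<\beta_k$ for some $k$, since otherwise $u\vee\beta\le u^*$. Choose $v$ and $c$ with
\[
 v_t=u_t^*\quad(t\ne k),\qquad u_k^*<v_k<c<\beta_k .
\]
By maximality, $v\notin\D$. By \eqref{eq:dual} there is $z\ge0$ with $v^\top z>\norm z$.

Let $p_t(q)=v_t-q$, and let investment costs be zero. In the profile $\theta'$, put $(c_{i,t},a_{i,t})=(0,1)$ for $i=t$ and $(1,0)$ for $i\ne t$. The profile $\theta$ is the same except that $(c_{k,k},a_{k,k})=(c,0)$. We evaluate a plan at $u^*$ and use $v\le e$. Its worst-case welfare is at most $(v_k-c)x_{k,k}$ under $\theta$, and at most $(v_k-u^*_k)x_{k,k}$ under $\theta'$.

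A mechanism that guarantees a positive fraction has nonnegative expected welfare. Hence $\E\,x_{k,k}=0$ under $\theta$. By \eqref{eq:swap} with $A=1$, also $\E\,x'_{k,k}=0$ under $\theta'$, so the expected welfare under $\theta'$ is at most zero. However, the plan with $x_{t,t}=\varepsilon z_t$ and no other output has worst-case welfare
\[
 \varepsilon\bigl(v^\top z-\norm z\bigr)-\tfrac12\varepsilon^2z^\top z
\]
under $\theta'$. This is positive for small $\varepsilon>0$, a contradiction.
\end{proof}

\subsection{Two-Stage}

The subsidies of \cite[Theorem~5.5]{BLRSZ} lead to optimal capacities and to efficient dispatch in every scenario. If the whole shock is observable, as it is there, the same outcome can be reached without knowledge of the costs.

\begin{theorem}\label{thm:twoel}
Let $\sigma(u)=u$. There is a truthful two-stage mechanism that builds robust optimal capacities $y$ and chooses, for every $u$, a welfare-maximizing dispatch $x(u)$ given $y$. Its worst-case welfare is $W_R(\theta)$.
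\end{theorem}

\begin{proof}
For this policy, \eqref{eq:minimax} holds with equality. Pay
\[
 P_i(u)=K_i(\theta_i;x(u),y,u_i)+H_i-C_R(\theta),
\]
where $H_i$ is the value of $C_R$ with $i$ excluded. A true report yields $H_i-C_R(\theta)$. A false report leading to $\theta'$ and $(x'(\cdot),y')$ yields
\[
 H_i-C_R(\theta')+\inf_u\bigl[F(\theta';x'(u),y',u)-F(\theta;x'(u),y',u)\bigr].
\]
The first term in the bracket is at most $C_R(\theta')$. By \eqref{eq:minimax}, the whole expression is at most $H_i-C_R(\theta)$.
\end{proof}

\section{Consequences of Auditing Nominal Costs}\label{sec:audit}

The lower bounds so far use that the designer cannot tell nominal cost from exposure. One might hope to escape them by auditing the nominal and investment costs. For lower bounds it suffices to treat the case in which these costs are found to be zero and $d_t=1$, which we assume throughout this section.

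An instance is now a matrix $a\in\R_{\ge0}^{N\times T}$ with rows $a_i$ and columns $a^t$, and the worst-case cost of a plan is $\norm L$. Let $\rho_0(\U,\sigma)$ be the analogue of $\rho_R$ for these instances, and write $\rho_0(\U)$ if there is no index. Theorem~\ref{thm:main} gives $\rho_0(\U,\sigma)\le1/\ts$.

\subsection{Without an Index}

A \emph{spot rule} is a map $f$ from $\R^N_{\ge0}$ to the probability vectors in $\R^N$ such that $f_i(v)$ is nonincreasing in $v_i$. It allocates period $t$ according to $f(a^t)$. It is truthful with the usual payment $v_if_i(v)-\int_0^{v_i}f_i(r,v_{-i})\,dr$ for each column $v$.

\begin{theorem}\label{thm:spot}
For every uncertainty set there is a spot rule that has ratio $\rho_0(\U)$ for all horizons.
\end{theorem}

\begin{proof}
Fix $\alpha>\rho_0(\U)$, and for every $T$ a truthful mechanism with ratio $\alpha$. Without an index, the profit is $P_i-a_i^\top x_i$. As $\norm\cdot$ is convex, we may replace random outcomes by their expectations. By Rochet's theorem \cite{Rochet}, an allocation rule admits truthful payments if and only if it is cyclically monotone. This means that, for every $i$, every $a_{-i}$ and every cycle of rows $b^0,\dots,b^n=b^0$,
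\[
 \sum_{j=0}^{n-1}(b^j)^\top\bigl(x_i(b^{j+1},a_{-i})-x_i(b^j,a_{-i})\bigr)\ge0 .
\]

\emph{Step 1: Making free periods irrelevant.}
Let $\mathcal M$ be the set of families $x=(x^{(T)})_{T\ge1}$ of cyclically monotone allocation rules that have ratio $\alpha$ and commute with permutations of the periods. Averaging over permutations shows that $\mathcal M$ is nonempty. It is convex, and compact in the topology of pointwise convergence. We omit the superscript when the number of columns is clear.

Call a column $v$ \emph{free} if it has a zero entry. Appending it does not change $C_R$. Let $(R_vx)(a)$ consist of the first $T$ columns of $x(a,v)$. Then $R_v$ is a continuous affine map of $\mathcal M$ into itself, and these maps commute by the symmetry in the periods. By the Markov--Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Fix such an $x$. For this family, deleting a free column does not change the allocation in the other columns.

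\emph{Step 2: Interactions between periods.}
For truthful payments, the function $a_i^\top x_i(a)-P_i(a)$ is concave in $a_i$ with supergradient $x_i(a)\in[0,1]^T$. Normalize it to vanish at $a_i=0$ and call it $\varphi_i(a)$. Its increment along any segment in $a_i$ is the line integral of $x_i$. In particular,
\begin{equation}\label{eq:phi}
 \varphi_i(a)=\int_0^1a_i^\top x_i(ra_i,a_{-i})\,dr .
\end{equation}
For $J\subseteq[T]$ let $a^J$ be the instance formed by the columns in $J$, which keep their names, and let $\varphi_i(a^\emptyset)=0$. Define
\[
 \Psi_i(a)=\sum_{J\subseteq[T]}(-1)^{T-|J|}\varphi_i(a^J),\qquad
 \psi_{i,t}(a)=\sum_{J\ni t}(-1)^{T-|J|}x_{i,t}(a^J).
\]
For $T\ge2$, market clearing gives
\begin{equation}\label{eq:sumzero}
 \sum_i\psi_{i,t}=0\qquad\text{for all }t .
\end{equation}
If $a_{i,t}=0$, then column $t$ is free along the whole ray in \eqref{eq:phi}. Step~1 gives $\varphi_i(a^{J\cup\{t\}})=\varphi_i(a^J)$ for all $J$, and so $\Psi_i(a)=0$. Let $I_{i,t}$ denote integration in the variable $a_{i,t}$, starting from zero. It follows that
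\begin{equation}\label{eq:primitive}
 \Psi_i=I_{i,t}\psi_{i,t}\qquad\text{for all }t .
\end{equation}

\emph{Step 3: Interactions of $N$ or more periods vanish.}
The family $x$ need not be measurable, so we discretize. Let $\lceil a\rceil_\delta$ be $a$ rounded up entrywise to multiples of $\delta$. Put $x^\delta(a)=x(\lceil a\rceil_\delta)$ and $\psi^\delta(a)=\psi(\lceil a\rceil_\delta)$. By a diagonal argument there is a sequence $\delta\to0$ along which, for every $T$, the function $x^\delta$ converges weak-$*$ in $L^\infty(\R_{\ge0}^{N\times T})$ to some $\xi$. Then $\psi_{i,t}^\delta$ converges weak-$*$ to
\[
 \kappa_{i,t}(a)=\sum_{J\ni t}(-1)^{T-|J|}\xi_{i,t}(a^J).
\]
Each $x_{i,t}(a^J)$ is nonincreasing in $a_{i,t}$ with values in $[0,1]$. In this variable, $\psi_{i,t}$ therefore has supremum norm and total variation at most $2^T$. By \eqref{eq:primitive},
\begin{equation}\label{eq:riemann}
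 \bigl|\Psi_i(\lceil a\rceil_\delta)-(I_{i,t}\psi^\delta_{i,t})(a)\bigr|\le2^{T+1}\delta\qquad\text{for all }a\text{ and }t .
\end{equation}

For a matrix $\lambda\in\R_{>0}^{N\times T}$, let $\hat h(\lambda)=\int h(a)\exp(-\langle\lambda,a\rangle)\,da$ be the Laplace transform. For bounded measurable $h$, the transform of $I_{i,t}h$ is $\hat h/\lambda_{i,t}$. Letting $\delta\to0$ in \eqref{eq:riemann} shows that $\omega_i=\hat\kappa_{i,t}(\lambda)/\lambda_{i,t}$ does not depend on $t$. For $T\ge N$, equation \eqref{eq:sumzero} now gives
\[
 \sum_i\lambda_{i,t}\,\omega_i=0\qquad\text{for all }t\in[T].
\]
Hence $\omega=0$ whenever $\lambda$ has rank $N$. Such matrices are dense, so $\hat\kappa_{i,t}$ vanishes identically by continuity. By uniqueness of the Laplace transform, $\kappa=0$ almost everywhere for all $T\ge N$.

\emph{Step 4: The remaining interactions vanish on average.}
Let $f$ be the function $\xi$ for $T=1$. Let the columns $a^1,a^2,\dots$ be independent with a common density of bounded support. M\"obius inversion gives $\xi_{i,1}(a)=\sum_{J\ni1}\kappa_{i,1}(a^J)$. By Step~3,
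\[
 \E\bigl[a_{i,1}\,\xi_{i,1}(a^1,\dots,a^T)\bigr]
 =\sum_{r=0}^{N-2}\binom{T-1}{r}\E\bigl[a_{i,1}\,\kappa_{i,1}(a^1,\dots,a^{r+1})\bigr]
\]
for all $T\ge1$. The right-hand side is a polynomial in $T$, and the left-hand side is bounded in $T$. Both are therefore constant and equal to $\E[a_{i,1}f_i(a^1)]$.

By the symmetry in the periods, the expected load vector of $x^\delta$ thus converges to $T\,\E[a^1\circ f(a^1)]$. For each $a$, the load vector of $x^\delta$ has norm at most $\alpha C_R(\lceil a\rceil_\delta)\le\alpha(C_R(a)+\delta T)$. Jensen's inequality yields
\begin{equation}\label{eq:mean}
 \bigl\lVert\E[a^1\circ f(a^1)]\bigr\rVert\le\frac\alpha T\,\E\,C_R(a^1,\dots,a^T)\qquad\text{for all }T .
\end{equation}

\emph{Step 5: The spot rule.}
Let $w$ be uniform on $[1,1+\varepsilon]^N$. For a positive column $v$, put
\[
 f^\varepsilon(v)=\E f(w\circ v)=\lim_{\delta}\E\,x^{(1)}\bigl(\lceil w\circ v\rceil_\delta\bigr).
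\]
The second expression shows that $f^\varepsilon(v)$ is a probability vector and that $f^\varepsilon_i$ is nonincreasing in $v_i$. Assign a free column to the first producer with a zero entry. This preserves monotonicity and creates no load, so $f^\varepsilon$ is a spot rule.

Let $v^1,\dots,v^n$ be positive columns. Apply \eqref{eq:mean} to the distribution of $w\circ v^j$ with $j$ uniform in $[n]$. The left-hand side is at least $\frac1n\norm{\sum_jv^j\circ f^\varepsilon(v^j)}$. The planner may allocate each column drawn from $v^j$ as an optimal plan for $(v^1,\dots,v^n)$ allocates $v^j$. By the law of large numbers, the upper limit of the right-hand side as $T\to\infty$ is at most $\frac1n\alpha(1+\varepsilon)C_R(v^1,\dots,v^n)$. So $f^\varepsilon$ has ratio $\alpha(1+\varepsilon)$ for all horizons.

For each $\alpha'>\rho_0(\U)$, the spot rules with ratio $\alpha'$ therefore form a nonempty set. These sets are nested and compact under pointwise convergence, so they have a common element.
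\end{proof}

It remains to analyze spot rules. The instances and the power rule below generalize those used for the simplex in \cite{CKK10}.

\begin{corollary}\label{cor:spot}
For every uncertainty set, $1/(2\tau)<\rho_0(\U)\le1/\tau$. For $\Gamma\in[N-1]$,
\[
 \frac{N+1}{\Gamma+1}\le\rho_0(\U_\Gamma)\le\frac{N+1}{\Gamma+1}+\frac{\Gamma-1}{2\Gamma}.
\]
\end{corollary}

\begin{proof}
Let $f$ be a spot rule with ratio $\alpha=\rho_0(\U)$. For nonempty $Q\subseteq[N]$, let the column $v^Q$ have entries $1$ on $Q$ and $M$ elsewhere. The one-period instance gives $Mf_i(v^Q)\le\alpha$ for $i\notin Q$. Along a sequence $M\to\infty$, every $f(v^Q)$ thus converges to a probability vector $q^Q$ supported on $Q$.

Choose sets $Q_k\ni k$, and take $z_k$ copies of $v^{Q_k}$, which the planner can assign to $k$. In the limit we obtain
\begin{equation}\label{eq:spotineq}
 \Bigl\lVert\sum_kz_kq^{Q_k}\Bigr\rVert\le\alpha\norm z .
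\end{equation}
By scaling and continuity, this holds for all real $z\ge0$.

Take $z$ with $\norm z\le1$ and $e^\top z=1/\tau$. For fixed $i$ and $Q_k=\{i,k\}$, inequality \eqref{eq:spotineq} gives $\alpha\ge z_i+\sum_{k\ne i}z_kq_i^{\{i,k\}}$. We multiply by $z_i$ and sum over $i$ to get
\[
 \frac\alpha\tau\ge\sum_iz_i^2+\sum_{i<k}z_iz_k>\frac1{2\tau^2}.
\]

For $\U_\Gamma$, the norm is the sum of the $\Gamma$ largest entries. Let $|R|=\Gamma$ and $z=e$. Take $Q_k=\{k\}$ for $k\in R$, and $Q_k=R\cup\{k\}$ otherwise. Summing the entries in $R$ gives
\[
 \alpha\Gamma\ge\Gamma+\sum_{k\notin R}\bigl(1-q_k^{R\cup\{k\}}\bigr).
\]
The average of $q_k^{R\cup\{k\}}$ over all such pairs $(R,k)$ is $1/(\Gamma+1)$. Hence $\alpha\ge1+(N-\Gamma)/(\Gamma+1)$, as claimed.

For the upper bound, let $f_i(v)$ be proportional to $v_i^{-\Gamma-1}$, and treat free columns as before. Fix $R$ with $|R|=\Gamma$, a positive column $v$ and a producer $k$. With $r_i=v_k/v_i$, so that $r_k=1$, we have
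\[
 \frac1{v_k}\sum_{i\in R}v_if_i(v)=\frac{\sum_{i\in R}r_i^\Gamma}{\sum_ir_i^{\Gamma+1}}.
\]
For $k\notin R$ this is at most $B=\Gamma/(\Gamma+1)$, since $r^\Gamma\le(\Gamma r^{\Gamma+1}+1)/(\Gamma+1)$. For $k\in R$ it is at most $A=1+(\Gamma-1)/(2\Gamma)$, since $r^\Gamma-r^{\Gamma+1}\le1/(2\Gamma)$. Weight these bounds by $a_{k,t}x^*_{k,t}$ for an optimal plan $x^*$ with loads $L^*$, and sum over $k$ and $t$. This gives
\[
 \sum_{i\in R}L_i\le(A-B)\sum_{k\in R}L_k^*+B\sum_kL_k^*\le\Bigl(A-B+\frac{BN}\Gamma\Bigr)\norm{L^*},
\]
and the last factor is the stated bound.
\end{proof}

For $\Gamma=1$ we recover the value $(N+1)/2$ of \cite{ACKKS,WXZ}. For larger budgets, the competitive ratio $N/\Gamma$ is within a factor $1+1/\Gamma$ of the best design, even after the audit.

\subsection{With an Index}

With an index, profits are no longer linear in the type, and the preceding proof does not apply. A direct argument shows that $\ts$ is still the right parameter, up to a logarithmic factor.

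\begin{theorem}\label{thm:auditindex}
For every uncertainty set and every index,
\[
 \frac1{105\,\ts\log_2N}\le\rho_0(\U,\sigma)\le\frac1\ts .
\]
\end{theorem}

\begin{proof}
Let every horizon admit a truthful single-stage mechanism with ratio $\alpha\ge1$. Since $1/\ts\le N$, we may assume $\alpha\le N$. Write $x$ for the expected output. If $a'$ arises from $a$ by increasing row $i$, then \eqref{eq:exchange} gives
\begin{equation}\label{eq:envelope}
 \beta_i(a_i'-a_i)^\top x_i(a')\le V_i(a)-V_i(a')\le(a_i'-a_i)^\top x_i(a).
\end{equation}

Choose $z\ge0$ with $\norm z\le1$ and $\beta^\top z=\gamma(\beta)$. Below, $i$ and $k$ range over the producers whose entry of $\beta$ is at least $1/N$. Put $w_k=\beta_kz_k\le1$ and $g=\sum_kw_k\le N$. Then $g\ge\gamma(\beta)-1\ge1/\ts-2$, and we may assume $g>0$. Let $M=3N^2$ and $H=2N^2$.

The column $A^k$ has entry $1/\beta_k$ at $k$ and $M$ elsewhere. Replacing its $i$th entry by $0$ gives $B^{ik}$. For $i\ne k$, replacing it by $1/\beta_i$ gives $C^{ik}=C^{ki}$. For parameters $\lambda,\mu_i\in[0,1]$, draw $T$ columns independently, choosing $A^k$, $B^{ik}$ and $C^{ik}$ (the last for $i<k$) with probabilities
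\[
 \frac{\lambda w_k}H,\qquad\frac{\mu_iw_k}H,\qquad\frac{w_iw_k}{gH}.
\]
These sum to at most one. With the remaining probability, take the zero column.

Assign $A^k$ to $k$, $B^{ik}$ to $i$, and $C^{ik}$ to one of $i,k$. The expected load vector is then at most $2Tz/H$. By the law of large numbers we can fix $T$ such that $\frac HT\E\,C_R\le3$ for all parameter values. Define the polynomials
\[
 Y_i(\lambda,\mu)=\frac HT\,\E\bigl[V_i(0,a_{-i})-V_i(a)\bigr].
\]
Let $n=\lceil\log_2(HM)\rceil\le8\log_2N$, and apply \eqref{eq:envelope} along the rows $0$, $2^{-n}a_i$, $2^{-n+1}a_i,\dots,a_i$. The first step contributes at most $2^{-n}MT\le T/H$. Each further step contributes at most an expected load of $i$ in an instance below $a$, hence at most $\alpha C_R(a)$. Thus
\begin{equation}\label{eq:range}
 0\le Y_i\le1+3\alpha n .
\end{equation}

Write $a[t,v]$ for $a$ with column $t$ replaced by $v$, and put $X_{ik}=\frac1T\sum_t\E\,x_{i,t}(a[t,C^{ik}])$. The columns $A^k$ and $B^{ik}$ differ only in entry $i$, so the terms $V_i(0,a_{-i})$ cancel in
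\[
 (\partial_\lambda-\partial_{\mu_i})Y_i
 =\frac1T\sum_{t,k}w_k\,\E\bigl[V_i(a[t,B^{ik}])-V_i(a[t,A^k])\bigr]
 \ge\sum_{k\ne i}w_kX_{ik}.
\]
The inequality follows from \eqref{eq:envelope}, applied to $B^{ik}\le C^{ik}\le A^k$ for $k\ne i$ and to $B^{ii}\le A^i$.

In a column $C^{ik}$, all producers other than $i$ and $k$ have entry $M$. Therefore
\[
 M\sum_{i<k}\frac{w_iw_k}g\,(1-X_{ik}-X_{ki})\le\frac HT\,\E\,e^\top L\le3\alpha N\le M .
\]
Since $\sum_{i<k}w_iw_k/g\ge(g-1)/2$, we conclude that
\[
 \sum_i\frac{w_i}g\,(\partial_\lambda-\partial_{\mu_i})Y_i\ge\frac{g-3}2 .
\]
Integrate over the unit cube of parameters. By \eqref{eq:range}, the integral of the left-hand side is at most $2(1+3\alpha n)$. Hence $1/\ts\le g+2\le9+12\alpha n\le105\,\alpha\log_2N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We compared robust markets with the best dominant-strategy designs for producers with private, period-dependent costs and persistent shocks. If neither production nor payments react to the shocks, the price of anarchy $1/\tau$ is unavoidable up to an additive one, and auditing nominal costs saves at most a factor of two. Indexed payments can remove the loss. In one stage, their effect is measured by $\ts$, which gives the optimal ratio asymptotically for fixed demand and exactly for elastic demand.

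Some gaps remain. We do not know whether the logarithm in Theorem~\ref{thm:auditindex} is necessary. For two-stage mechanisms with a partial index, we determined the ratio only asymptotically, for $\beta=e$ and without investment costs. Finally, our payments are not budget balanced, and it would be of interest to know how much indexation achieves under that further constraint.

\end{document}
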